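# A Sharp Learning-Rate Threshold for the Generalization of Stochastic Polyak Steps on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALI-G algorithm follows the stochastic gradient with a Polyak step-size that is clipped at a maximal learning-rate $\eta$. Its design rests on the hypothesis that keeping the direction of Stochastic Gradient Descent (SGD) also keeps its generalization. We determine when this holds for non-negative, convex, $\beta$-smooth losses with a common zero at distance $D$ from the initial point. We consider single-sample updates drawn with replacement from $n$ training samples, without momentum and without an additive constant in the denominator of the step-size.

The answer changes at $\eta=1/\beta$. For $\eta\le1/\beta$, the update is non-expansive, and the average of $T$ iterates satisfies the test-loss bound known for SGD, $O(D^2/(\eta T)+\beta D^2T/n^2)$. Conversely, for every $\alpha>0$ and every large $n$, we construct a problem in dimension $O(n^3)$ on which every $\eta\ge(1+\alpha)/\beta$ overfits, including $\eta=\infty$. With high probability, the test loss is $\Omega_\alpha(\beta D^2)$ after $O_\alpha(\log^2n)$ epochs and never recovers. On the same problem, SGD trained to interpolation has expected test loss $O_\alpha(\beta D^2\log^3n/n)$. For the averaged iterate, the number of epochs needed to overfit is optimal up to one logarithmic factor.

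## 1 Introduction

When a model can drive every loss to zero, a learning-rate can be computed from the current loss and gradient. Berrada, Zisserman and Kumar (2020) built ALI-G on this observation. Their motivation was generalization. Adaptive gradient methods change the descent direction and often test worse than SGD, so they proposed to change only the length of the step. They postulated that such a method can generalize like SGD with much less tuning, and they supported this with experiments.

Their theorems, and the later analyses of stochastic Polyak steps that we know of, concern the objective from which the samples are drawn. Once the algorithm makes several passes over a finite training set, that objective is the training loss. The postulate has therefore remained open even for smooth convex losses, where SGD has good test-loss guarantees.

We settle it in this setting. The deciding quantity is the maximal learning-rate. In the convex convergence theory this hyper-parameter hardly matters, since all values in $[1/(2\beta),\infty]$ have the same guarantee. For generalization, this range splits into two regimes.

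**Contributions.** The following results concern non-negative, convex, $\beta$-smooth losses and the algorithm of Section 2.

- We show that the ALI-G update is non-expansive for $\eta\le1/\beta$, although its step-size depends on the iterate. We deduce a test-loss bound of the same order as the one known for SGD (Theorems 1 and 2).
- We show that $1/\beta$ is the exact threshold. If $\eta$ exceeds it by any fixed factor, there is an interpolating problem on which ALI-G has test loss of the largest possible order after $O(\log^2n)$ epochs. SGD generalizes on that problem however long it is trained (Theorem 3).
- Under interpolation, we show that the averaged iterate cannot overfit in this way in substantially fewer than $\log n$ epochs (Theorem 4).

The failure does not come from steps that would be too long for SGD. Theorem 3 gives a problem on which SGD with learning-rate $1.01/\beta$ generalizes, while ALI-G with maximal learning-rate $1.01/\beta$ does not.

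## 2 The Algorithm

### 2.1 Problem Setting

**Loss Function.** Each sample $z$ defines a loss $\ell_z:\mathbb R^p\to[0,\infty)$. Throughout, $\ell_z$ is convex and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. The test loss and the training loss are
$$f(w)=\mathbb E_z[\ell_z(w)],\qquad f_S(w)=\frac1n\sum_{i=1}^n\ell_{z_i}(w).$$

**Problem Formulation.** The feasible set $\Omega$ is closed and convex. We assume that $f$ attains its minimum $f_\star$ over $\Omega$ at a point $w_\star$. The initial point $w_0\in\Omega$ is fixed, and $D=\|w_0-w_\star\|$.

**Interpolation.** The problem is *interpolating* if $\ell_z(w_\star)=0$ for all $z$.

### 2.2 The ALI-G Update

Fix $\eta\in(0,\infty]$ and $\delta\ge0$. For a sample $z$, define
$$\gamma_z(w)=\min\left\{\frac{\ell_z(w)}{\|\nabla\ell_z(w)\|^2+\delta},\ \eta\right\},\qquad U_z(w)=\Pi_\Omega\big(w-\gamma_z(w)\nabla\ell_z(w)\big),$$
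where $\Pi_\Omega$ is the Euclidean projection. If the denominator vanishes, the point does not move; for finite $\eta$ we then set $\gamma_z=\eta$.

ALI-G draws independent uniform indices $i_t\in\{1,\dots,n\}$ and sets $w_{t+1}=U_{z_{i_t}}(w_t)$. We write $\bar w_T=\frac1T\sum_{t<T}w_t$. An epoch is $n$ steps. Expectations are over the training set and the indices.

Non-negativity and smoothness give
$$\|\nabla\ell_z(w)\|^2\le2\beta\,\ell_z(w).\tag{1}$$
For $\delta=0$, ALI-G is therefore exactly SGD when $\eta\le1/(2\beta)$. Adaptivity begins above this value.

## 3 Generalization Analysis

### 3.1 Small Maximal Learning-Rates

Stability proofs for SGD use the fact that a gradient step does not increase the distance between two points. With ALI-G, the two points use different step-sizes. The property nevertheless extends into the adaptive range.

**Theorem 1 (Non-Expansiveness).** *For every finite $\eta$ and every $\delta\ge0$, the map $U_z$ is $\max\{1,\eta\beta\}$-Lipschitz.*

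The reason is that the Jacobian of a Polyak step is a reflection multiplied by a symmetric matrix. This leads to a test-loss bound, which does not require interpolation.

**Theorem 2 (Generalization).** *Let $\eta\le1/\beta$ and $\delta\ge0$, and put $\Delta^2=D^2+2\eta Tf_\star$. Then*
$$\mathbb E[f(\bar w_T)]\le\frac{4\Delta^2}{\eta T}+8\beta\Delta^2\left(\frac1n+\frac T{n^2}\right)+\frac\delta\beta .$$

Take an interpolating problem with $\eta=1/\beta$ and $\delta=0$. After $k\ge1$ epochs, the expected test loss is $O(\beta D^2k/n)$. Overfitting thus requires on the order of $n$ epochs at least.

### 3.2 Large Maximal Learning-Rates

On an interpolating problem, all iterates stay within distance $D$ of $w_\star$, so their test loss is at most $\beta D^2/2$. Our main result shows that this trivial bound has the right order as soon as $\eta$ exceeds the threshold.

**Theorem 3 (Overfitting).** *For every $\alpha>0$, there are constants $c,C,n_0>0$ with the following property. For all $\beta,D>0$ and $n\ge n_0$, there is an interpolating problem with non-negative, convex, $\beta$-smooth losses on $\Omega=\mathbb R^{4n^3+1}$, with $w_0=0$ and $\|w_\star\|=D$, such that the following hold for $\delta=0$.*

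*(a) For each $\eta\in[(1+\alpha)/\beta,\infty]$, with probability at least $0.99$, ALI-G satisfies*
$$\min\{f(w_T),f(\bar w_T)\}\ge c\beta D^2\quad\text{simultaneously for all }T\ge Cn\log^2n .$$
*Its training loss satisfies $\mathbb E[f_S(\bar w_T)]\le2\beta D^2/T$.*

*(b) ALI-G with $\eta\in[\frac1{2\beta},\frac1\beta]$, and SGD with a constant learning-rate in $[\frac1{2\beta},\frac3{2\beta}]$, satisfy for all $T$*
$$\mathbb E[f(w_T)]\le C\beta D^2\left(e^{-T/(Cn\log^3n)}+\frac{\log^3n}n\right).$$

The theorem also holds if $\Omega$ is a centered ball of radius at least $2D$, because the projection is then never active.

**Interpretation.** Consider a decreasing scalar loss $h$. SGD moves by a multiple of $|h'|$, which decreases along the way by convexity. The Polyak step moves by $h/|h'|$, which increases wherever $hh''>h'^2$. There, a point that is ahead moves further ahead. An unclipped step can enter this regime only if $\eta\beta>1$.

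In our construction, about half of the training samples each supply one such weak amplifier. A convex decoding loss damps the amplified directions, except for one direction that encodes which classes of samples are missing from the training set. That direction grows exponentially. It is then copied to coordinates where it raises the loss of the missing classes only. The main difficulty is that the sampling noise is initially far larger in norm than the signal. The decoder has to reject exponentially many competing directions in the presence of this noise.

### 3.3 Time to Overfit

**Theorem 4 (Early Epochs).** *On an interpolating problem with $n\ge2$, $\delta=0$ and $\eta\in[1/(2\beta),\infty]$,*
$$\mathbb E[f(\bar w_T)]\le\beta D^2\left(1-\frac1n\right)^{-T}\left(\frac4T+\frac2n\right).$$

For fixed $\theta\in(0,1)$ and $n\le T\le(1-\theta)n\log n$, this bound is $O(\beta D^2n^{-\theta})$. Above the threshold, the worst-case time for the averaged iterate to overfit therefore lies between order $\log n$ and order $\log^2n$ epochs.

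## 4 Related Work

**Stochastic Polyak Steps.** The step-size goes back to Polyak (1969). Clipped stochastic versions are analyzed by Asi and Duchi (2019), Berrada et al. (2020) and Loizou et al. (2021). Orabona and D'Orazio (2025) interpret them through surrogate losses. Schaipp, Gower and Taylor (2026) study the robustness of their convergence to large $\eta$. These works give optimization guarantees. Theorem 3 shows that this robustness does not extend to the test loss after repeated passes.

Bauschke et al. (2015) study the unclipped map under the name of subgradient projector, including the one-dimensional criterion $hh''\le h'^2$ for non-expansiveness. Our treatment of $\delta$ as an extra coordinate follows the slack interpretation of Gower et al. (2022).

**Stability of SGD.** Hardt, Recht and Singer (2016) derive generalization from non-expansiveness. Lei and Ying (2020) obtain the bound $O(1/(\eta T)+\eta/n+\eta T/n^2)$ for SGD under interpolation, with $\beta=D=1$. Our proof of Theorem 2 follows their on-average argument, and its new ingredient is Theorem 1. Zhang, Teng and Zhang (2023) prove matching lower bounds for short horizons. They ask whether constant learning-rates can overfit over long horizons, a question that we do not address.

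**Overfitting in Convex Problems.** Losses that detect a sample-dependent codeword originate with Shalev-Shwartz et al. (2009) and Feldman (2016). Amir, Koren and Livni (2021) and Livni (2024) show that gradient descent can overfit, and Vansover-Hager, Koren and Livni (2025) show this for multi-pass SGD. Burla and Livni (2026) use a convex link function to turn a stored description of the sample into a bad codeword.

We borrow the ideas of detection and linking from this literature. Those constructions use non-smooth losses. Ours is smooth and interpolating, and its instability comes entirely from the step-size rule.

## 5 Discussion

For smooth convex interpolating problems, ALI-G inherits the worst-case test-loss guarantee of SGD precisely when $\eta\le1/\beta$. The maximal learning-rate is thus needed for generalization in a setting where it is not needed for convergence. Choosing it safely requires information about $\beta$.

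The lower bound is a worst-case statement. Its problem is artificial, depends on $n$, and has a small constant $c$. It does not predict the behavior of a particular neural network. We have not treated mini-batches, reshuffling or momentum, and a factor $\log n$ remains between Theorems 3 and 4.

## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.
- H. Bauschke, C. Wang, X. Wang, J. Xu. On subgradient projectors. SIAM J. Optim., 2015.
- L. Berrada, A. Zisserman, M. P. Kumar. Training neural networks for and by interpolation. ICML, 2020. arXiv:1906.05661.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
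- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- R. Gower, M. Blondel, N. Gazagnadou, F. Pedregosa. Cutting some slack for SGD with adaptive Polyak stepsizes. arXiv:2202.12328, 2022.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS, 2021.
- F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219, 2025.
- B. Polyak. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys., 1969.
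- F. Schaipp, R. Gower, A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842, 2026.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
- S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.
- P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.

## Appendix A. Detailed Upper Bounds

Write $\ell_t=\ell_{z_{i_t}}$, let $\gamma_t$ be the step-size at time $t$, and let $s_t=\gamma_t\nabla\ell_t(w_t)$. We have $\|s_t\|^2\le\gamma_t\ell_t(w_t)$. Expanding the square and using convexity gives the basic inequality of Berrada et al. (2020): for every $w^\circ\in\Omega$,
$$\|w_{t+1}-w^\circ\|^2\le\|w_t-w^\circ\|^2-\gamma_t\ell_t(w_t)+2\gamma_t\ell_t(w^\circ).\tag{2}$$
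On an interpolating problem with $\delta=0$ and $\eta\ge1/(2\beta)$, (1) and (2) imply
$$\|w_t-w_\star\|\le D,\qquad\sum_t\ell_t(w_t)\le2\beta D^2.\tag{3}$$
By convexity, this proves the training-loss bound in Theorem 3(a).

### A.1 Proof of Theorem 1

The projection is non-expansive, and the case $\delta=0$ follows by a pointwise limit. So take $\Omega=\mathbb R^p$ and $\delta>0$, and drop the subscript $z$.

The functions $g=\nabla\ell$ and $\gamma$ are locally Lipschitz. At almost every point both are differentiable, and the Hessian $H$ is symmetric with $0\preceq H\preceq\beta I$. It suffices to bound the Jacobian $J$ of $U$ at such points.

If $\gamma=\eta$, then $\gamma$ is at its maximum and $\nabla\gamma=0$. Hence $J=I-\eta H$, which satisfies the bound.

If $\gamma<\eta$, then $\nabla\gamma=(g-2\gamma Hg)/(\|g\|^2+\delta)$. With $\nu=g/\sqrt{\|g\|^2+\delta}$, we get
$$J=I-\nu\nu^\top-\gamma(I-2\nu\nu^\top)H.$$
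Extend $\nu$ to a unit vector $\tilde\nu\in\mathbb R^{p+1}$, and extend $H$ by zeros to $\tilde H$. Then $J$ is the upper-left block of
$$(I-2\tilde\nu\tilde\nu^\top)\big[(I-\tilde\nu\tilde\nu^\top)-\gamma\tilde H\big].$$
The first factor is orthogonal. The second is symmetric, with eigenvalues in $[-\eta\beta,1]$. Thus $\|J\|\le\max\{1,\eta\beta\}$. ∎

### A.2 Proof of Theorem 2

Let $w_t^{-i}$ be the run that uses the same indices but does not move when index $i$ is drawn.

**Lemma 1.** *Consider ALI-G or SGD, and suppose that all update maps are non-expansive. Then*
$$\mathbb E f(w_T)\le2\,\mathbb Ef_S(w_T)+\frac{4\beta}n\sum_i\mathbb E\|w_T-w_T^{-i}\|^2.\tag{4}$$
*Moreover, for any positive weights $\pi_t$,*
$$\sum_i\mathbb E\|w_T-w_T^{-i}\|^2\le2\sum_{t<T}\mathbb E\|s_t\|^2+\frac2n\Big(\sum_{t<T}\pi_t^{-1}\Big)\sum_{t<T}\pi_t\,\mathbb E\|s_t\|^2.\tag{5}$$
*Inequality (5) also holds conditionally on $S$. Both inequalities hold with averaged iterates in place of last iterates.*

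*Proof.* Smoothness and (1) give $\ell(w')\le2\ell(w)+\beta\|w'-w\|^2$. Apply this with $\ell=\ell_{z_i}$ and $w=w_T$, taking for $w'$ the output obtained when $z_i$ is replaced by an independent copy. The left side has expectation $\mathbb Ef(w_T)$. The vectors $w'-w_T^{-i}$ and $w_T-w_T^{-i}$ have the same law, so $\mathbb E\|w'-w_T\|^2\le4\mathbb E\|w_T-w_T^{-i}\|^2$. Averaging over $i$ gives (4).

Let $a_{t,i}$ be the value that $\|s_t\|$ takes if $i_t=i$. It is determined by $S$ and the past. By non-expansiveness,
$$\max_{t\le T}\|w_t-w_t^{-i}\|\le\sum_{t<T}\mathbf 1\{i_t=i\}a_{t,i}=\sum_{t<T}\Big(\mathbf 1\{i_t=i\}-\frac1n\Big)a_{t,i}+\frac1n\sum_{t<T}a_{t,i}.$$
The first sum on the right is a martingale with second moment at most $\frac1n\sum_t\mathbb Ea_{t,i}^2$. Bound the second by the weighted Cauchy–Schwarz inequality. Summing over $i$ and using $\frac1n\sum_i\mathbb Ea_{t,i}^2=\mathbb E\|s_t\|^2$ gives (5). The same arguments apply to averages. ∎

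*Proof of Theorem 2.* Summing (2) with $w^\circ=w_\star$ yields
$$\sum_{t<T}\mathbb E\|s_t\|^2\le\sum_{t<T}\mathbb E[\gamma_t\ell_t(w_t)]\le\Delta^2.$$
By (1), the inequality $l^2/(2\beta l+\delta)\ge(l-\frac\delta{2\beta})_+/(2\beta)$, and $\eta\le1/\beta$, we have
$$\gamma_t\ell_t(w_t)\ge\frac\eta2\Big(\ell_t(w_t)-\frac\delta{2\beta}\Big).$$
Hence $\mathbb Ef_S(\bar w_T)\le2\Delta^2/(\eta T)+\delta/(2\beta)$. Theorem 1 allows us to apply Lemma 1 with $\pi_t=1$, which gives the result. ∎

### A.3 Proof of Theorem 4

Let $M_t$ be the number of indices not drawn before time $t$. Given the past indices, $w_t$ is independent of the undrawn samples. Therefore $\mathbb E\ell_t(w_t)\ge\mathbb E[f(w_t)M_t/n]$.

Put $\mu=\mathbb EM_T=n(1-1/n)^T$. The indicators that sum to $M_T$ are negatively correlated, so $\operatorname{Var}M_T\le\mu$. For $t\le T$ we have $M_t\ge M_T$, and thus $\mathbb P(M_t<\mu/2)\le4/\mu$. Since $f(w_t)\le\beta D^2/2$,
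$$\mathbb Ef(w_t)\le\frac{2n}\mu\,\mathbb E\ell_t(w_t)+\frac{2\beta D^2}\mu.$$
Average over $t$, then use (3) and convexity. ∎

## Appendix B. Detailed Overfitting Results

We construct a problem with $\beta=1+5\varepsilon$, where $5\varepsilon\le\alpha$, and prove Theorem 3(a) for all $\eta\in[1,\infty]$. General values of $\beta$ and $D$ follow by rescaling the losses and the parameters.

### B.1 The Construction

**Constants.** Let $\xi$ be a sufficiently small absolute constant, and set
$$\varepsilon=\min\{\xi,\alpha/5\},\qquad b=\varepsilon^2,\qquad\vartheta=\varepsilon^2/8,\qquad\iota=\varepsilon^5.$$
A small constant $\chi_0$ and a large constant $K$, both depending only on $\varepsilon$, are chosen below. Put
$$L=\log n,\qquad\kappa^2=\frac1{KL},\qquad\tau=\frac n{\kappa^2}=KnL,\qquad\chi^2=\frac{\chi_0}{\tau L},\qquad\bar\omega=1+\frac2\varepsilon.$$
From now on, $C$ and $O(\cdot)$ may depend on $\varepsilon$, and $o(1)$ refers to $n\to\infty$.

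**Coordinates.** Let $\mathcal U$ and $\mathcal U'$ be disjoint sets of $n^3$ labels each. The parameter is
$$w=(u,y,o,x)\in\mathbb R^{\mathcal U\cup\mathcal U'}\times\mathbb R^{\mathcal U}\times\mathbb R^{\mathcal U}\times\mathbb R.$$
We use the rescaled variables
$$Y=\kappa y,\qquad P=\kappa o/\sqrt L,\qquad X=\chi x.$$
Gradients of losses and distances always refer to $w$. We set $w_\star=(0,0,0,\bar\omega/\chi)$, so that $D^2=\bar\omega^2\tau L/\chi_0$.

**Scalar Losses.** For $e\in\{0,\varepsilon\}$, let $N_e(\omega)=1/\varepsilon+e(\omega-1)$ and
$$h_e(\omega)=\begin{cases}\varepsilon^{-2}\exp\big(\int_\omega^1dt/N_e(t)\big),&-1\le\omega\le1,\\[2pt](\bar\omega-\omega)_+^2/4,&\omega\ge1.\end{cases}$$
Below $-1$, continue $h_e$ as a $C^1$ function with $h_e''=1$, except that $h_0$ is continued affinely below $-L^2$.

On $[-1,1]$ we have $h_e'=-h_e/N_e$ and $h_e''=(1+e)h_e/N_e^2\in[1,1+4\varepsilon]$. So $h_e$ is non-negative, non-increasing, convex and $(1+4\varepsilon)$-smooth. Moreover,
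$$\frac{h_e}{h_e'^2}\le1\ \text{ and }\ \frac{h_e}{|h_e'|}\le\frac1\varepsilon\ \text{ on }[-1,\bar\omega),\qquad\frac{h_e}{|h_e'|}=N_e\ \text{ on }[-1,1].\tag{6}$$
We also have $h_\varepsilon(\omega)\ge(\bar\omega-\omega)_+^2/4$ everywhere. The same holds for $h_0$ when $\omega\ge-L^2$.

**Codewords.** Split $\mathcal U$ into $n$ classes of equal size. Call the first $J=\lfloor10^{-9}n\rfloor$ of them *probe classes*. For $A\subseteq\mathcal U$, let $B(A)\subseteq\{1,\dots,J\}$ be the set of probe classes that meet $A$.

For each $B\subseteq\{1,\dots,J\}$, fix a set $H_B\subseteq\mathcal U$. We require that any two of these sets divide $\mathcal U$ into four cells of proportion $1/4+o(1)$, uniformly over pairs. Independent random subsets have this property with high probability, by Hoeffding's inequality.

Call $(A,B)$ *admissible* if $|A\cap H_B|$ and $|A\setminus H_B|$ both lie in $(1/4\pm10^{-3})n$. In that case, let $v_{A,B}$ be the unit vector supported on $A$ that is orthogonal to $\mathbf 1_A$, constant and positive on $A\cap H_B$, and constant on $A\setminus H_B$.

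If the two parts have sizes $k_+$ and $k_-$, its entries are $\pm\sqrt{k_\mp/(k_\pm|A|)}$. They have magnitude $(1\pm0.01)\sqrt{2/n}$. The same formula shows that, for admissible pairs,
$$\|v_{A,B}-v_{A',B}\|_1\le C_0|A\triangle A'|/\sqrt n,\tag{7}$$
where $C_0$ is an absolute constant.

**Decoder.** Let $\bar r=\xi\sqrt{n/2}$. For admissible $(A,B(A))$ and $r\in[b,\bar r]$, define the affine function
$$V_{A,r}(g)=\frac1{10}\sum_{z\in A}\Big(g_z-\frac1{10}\Big)-\frac n{100}+r\langle g,v_{A,B(A)}\rangle-\frac\vartheta2r^2 .$$
Set
$$\varphi(g)=\max\Big\{0,\max_{A,r}V_{A,r}(g)\Big\},\qquad G(Y)=\max_g\Big\{\langle g,Y\rangle-\frac12\|g\|^2-\varphi(g)\Big\}.$$
The function $G$ is convex and $1$-smooth. Since $\varphi\ge0=\varphi(0)$, we have $0\le G(Y)\le\|Y\|^2/2$. Its gradient with respect to $Y$ is the unique $g$ such that $Y-g\in\partial\varphi(g)$. In particular,
$$\text{all entries of }Y-\nabla G(Y)\text{ lie in }[0,0.11].\tag{8}$$

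**Recorder.** Let
$$\psi_z=Y_z-P_z-\frac{15}\varepsilon X-0.6-\frac\xi2,\qquad\mathcal R=\{(y,o,x):\psi_z\le0\text{ for all }z\in\mathcal U\},$$
$$\Phi_0(y,o,x)=\frac8nG(Y)+\frac{\varepsilon\iota}{2\tau}\operatorname{dist}^2\big((y,o,x),\mathcal R\big).$$
This function is non-negative, convex, $(9/\tau)$-smooth, non-increasing in $x$, and zero at $w_\star$.

Let $\Phi$ be its infimal convolution with $(9D/\tau)\|\cdot\|$. Then $\Phi$ has the same properties and is Lipschitz with constant $9D/\tau=O(n^{-1/2})$. On the ball $\|w-w_\star\|\le D$, which contains all iterates, $\Phi$ and $\Phi_0$ have the same values and gradients, and $\Phi=O(L)$.

**Detectors.** For a probe class $j$, let $\mathcal K_j$ be the closed convex set of all $o$ such that
$$\sum_{z\in H}P_z\le0.08\,\xi n\quad\text{for all }B\not\ni j\text{ and all }H\subseteq H_B\text{ with }|H|\le n.$$
For the other classes, $\mathcal K_j$ is the whole space. Let $j(z)$ denote the class of $z$.

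**The Distribution.** There are three types of samples. Within a type, labels are uniform.

| Type | Probability | Loss |
|---|---|---|
| Amplifier $z\in\mathcal U$ | $1/2$ | $h_\varepsilon(u_z+Y_z+X)+\frac12\operatorname{dist}^2(o,\mathcal K_{j(z)})$ |
| Decoder $z\in\mathcal U'$ | $1/4$ | $h_0(u_z+X-\Phi(y,o,x))$ |
| Reset | $1/4$ | $\frac14\lVert u\rVert^2$ |

All losses are non-negative and convex, and they vanish at $w_\star$. For the decoder, convexity holds because $h_0$ is convex and non-increasing and its argument is concave.

The two terms of an amplifier use disjoint variables, so its smoothness is at most $(1+4\varepsilon)(1+\kappa^2+\chi^2)$. The smoothness of a decoder is at most $(1+4\varepsilon)(1+O(1/n))+O(L^2/\tau)$. Thus every loss is $(1+5\varepsilon)$-smooth for large $n$.

### B.2 Typical Samples and Single Steps

Let $Q$ be the set of amplifier labels in $S$, and let $q$ be the fraction of decoders in $S$. With probability $1-o(1)$, the following hold.

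- All labels are distinct, and the fractions of the three types are within $o(1)$ of their probabilities.
- At least $J/2$ probe classes do not meet $Q$. Indeed, each is missed with probability tending to $e^{-1/2}$, and these events are negatively correlated.
- For all $B'\ne B''$, each of the four cells of $H_{B'}$ and $H_{B''}$ contains $(1/8\pm2\cdot10^{-4})n$ elements of $Q$. This follows from Hoeffding's inequality and a union bound over $4^J$ pairs.

We fix such a sample until the end of Section B.5. Write $B=B(Q)$, $v=v_{Q,B}$ and $H=Q\cap H_B$. Every pair $(Q,B')$ is admissible, and $|\langle v,v_{Q,B'}\rangle|\le1/10$ for $B'\neq B$.

We now list the steps of ALI-G for $\eta\ge1$.

*A reset step* halves $u$.

*An amplifier step* whose detector term is zero adds $\varpi$, $\kappa^2\varpi$ and $\chi^2\varpi$ to $u_z$, $Y_z$ and $X$ respectively, for some $\varpi\ge0$. If its argument $\omega=u_z+Y_z+X$ lies in $[-1,1]$, then (6) shows that clipping has no effect, and
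$$\varpi=N_\varepsilon(\omega)/s^2,\qquad s^2:=1+\kappa^2+\chi^2.$$

*A decoder step* adds some $\varpi\ge0$ to $u_z$. It changes the other variables by
$$\Delta Y=-\frac\varpi\tau\big(8\nabla G(Y)+\varepsilon\iota\rho\big),\qquad\Delta P=\frac{\varpi\varepsilon\iota}{\tau L}\rho,\qquad\Delta X=\varpi\chi^2\Big(1+\frac{15\iota}n\|\rho\|_1\Big).\tag{9}$$
Here $\rho_z/\kappa^2\ge0$ are the multipliers of the projection onto $\mathcal R$. The optimality conditions of this projection read
$$\Big(1+\frac1L\Big)\rho_z=\Big(\psi_z-\frac{225\chi_0}{\varepsilon^2nL}\|\rho\|_1\Big)_+ .$$
So $\rho_z\le(\psi_z)_+$, and $\rho_z\ge\psi_z-o(1)$ whenever $\|\rho\|_1\le n$ and $\psi_z\le1$. If the argument of $h_0$ lies in $[-1,1]$, then (6) gives $\varpi=(1+O(1/n))/\varepsilon$.

For both types, $\varpi\le1/\varepsilon$ whenever the argument is at least $-1$. Throughout the run, $u\ge0$ and $X$ is non-decreasing. The argument of a decoder is therefore at least $-O(L)$, and convexity of $h_0$ gives $\varpi=O(L)$ at all times.

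As long as no detector term of a training sample has been positive, $P$ is non-decreasing and
$$0\le Y_z\le3/\varepsilon\quad\text{for all }z.\tag{10}$$
To see this, note that an amplifier raises $Y_z$ only if $Y_z<\bar\omega$, and then by $o(1)$. A decoder step preserves (10) by (8), (9) and $\rho_z\le Y_z$.

### B.3 Decoding

The next lemma shows that, near the intended trajectory, no set other than $Q$ contributes to $\nabla G$.

**Lemma 2.** *Let $Y=m\mathbf 1_Q+av+E$, where $0\le m\le0.61$, $0\le a\le2\bar r$, $E$ is supported on $Q$, and $\|E\|_\infty\le2\iota$. Assume that one of the following holds:*

*(i) $|\langle E,v_{Q,B'}\rangle|\le\iota\sqrt{1+|B\triangle B'|}$ for all $B'$;*

*(ii) $a\ge\bar r/4$.*

*Then $\nabla G(Y)=Y-\lambda(\frac1{10}\mathbf 1_Q+rv)$ for some $\lambda\in[0,1]$ and $r\in[b,\bar r]$. If also $m\ge0.45$, then $\lambda=1$ and*
$$r\ge\min\{\bar r,\ (1-2\vartheta)\max\{a,b\}\}.$$

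*Proof.* Let $\Gamma(\nu)=\max_{b\le r\le\bar r}(r\nu-\vartheta r^2/2)$. This function is increasing, and $\Gamma'(\nu)$ is $\nu/\vartheta$ clipped to $[b,\bar r]$.

Let $\varphi_Q=\max\{0,\max_rV_{Q,r}\}$, and let $g$ solve $Y-g\in\partial\varphi_Q(g)$. Then $g$ has the stated form, with $r=\Gamma'(\nu)$ and $\nu=\langle g,v\rangle$. Also, $\lambda=1$ if $\varphi_Q(g)>0$. The vector $g$ vanishes outside $Q$, and
$$|g_z-(m-\lambda/10)|\le3\xi\quad\text{for }z\in Q.$$
Since $\varphi\ge\varphi_Q$, it suffices to prove $\varphi(g)=\varphi_Q(g)$. This implies $\partial\varphi_Q(g)\subseteq\partial\varphi(g)$, and hence $g=\nabla G(Y)$.

If $m\le0.27$, then for all $A$ and $r'$,
$$V_{A,r'}(g)\le\frac{|Q|}{10}(0.17+3\xi)-\frac n{100}+\xi n<0,$$
which proves the claim.

Suppose now that $m>0.27$, so that $g_z\ge0.16$ on $Q$. Take $A\ne Q$, and put $d=|A\triangle Q|$, $B'=B(A)$ and $\nu'=\langle g,v_{Q,B'}\rangle$. Note that $|B\triangle B'|\le d$.

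Each element of $A\triangle Q$ lowers the first term of $V$ by at least $0.006$. By (7), replacing $v_{A,B'}$ with $v_{Q,B'}$ changes $V$ by at most $C_0\xi d\le0.001d$. Hence
$$\max_{r'}V_{A,r'}(g)-\max_{r'}V_{Q,r'}(g)\le-\frac d{200}+\Gamma(\nu')-\Gamma(\nu).\tag{11}$$
The right side is negative if $\nu'\le\nu$, and in particular if $B'=B$. For $B'\ne B$, near-orthogonality gives
$$\nu'\le\frac{|\nu|}{10}+\frac{|\langle E,v\rangle|}{10}+|\langle E,v_{Q,B'}\rangle|.\tag{12}$$
Put $\hat a=a+\langle E,v\rangle$. From $\nu=\hat a-\lambda r$ and $r\le\max\{b,\nu/\vartheta\}$, we obtain
$$\nu\ge\min\Big\{\hat a-b,\ \frac{\vartheta\hat a}{1+\vartheta}\Big\}.$$

In case (ii), both inner products with $E$ are at most $2\iota\sqrt n$ in absolute value. Thus $\nu\ge\vartheta\bar r/6\ge8\iota\sqrt n$, and (12) gives $\nu'\le\nu$.

In case (i), we have $\nu\ge-2b$ and $\nu'\le|\nu|/10+2\iota\sqrt d$. If $\nu'>\nu$, these bounds force $\nu'\le b\sqrt d$. Therefore
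$$\Gamma(\nu')-\Gamma(\nu)\le\frac{b^2d}{2\vartheta}+3b^2\le5\varepsilon^2d,$$
and the right side of (11) is again negative. This proves the first statement.

If $m\ge0.45$, then
$$V_{Q,b}(g)\ge\frac{|Q|}{10}(0.25-3\xi)-\frac n{100}-O(\sqrt n)>0.$$
So $\lambda=1$, and $r$ equals $\hat a/(1+\vartheta)$ clipped to $[b,\bar r]$. In both cases (i) and (ii), $|\langle E,v\rangle|\le\vartheta\max\{a,b\}$. The lower bound on $r$ follows. ∎

### B.4 Sampling Noise

Let $T_1=\lceil2/\chi^2\rceil=O(nL^2)$. Call a draw of an amplifier or a decoder *early* if the same label was drawn in the preceding $\lceil L^2\rceil$ steps. With probability $1-o(1)$, the first $T_1$ steps satisfy the following.

- Each type occupies at least a fifth of every block of $\lceil L^2\rceil$ consecutive steps, by Hoeffding's inequality.
- There are at most $L^5$ early draws, since their expected number is $O(L^4)$.
- No label has two early draws, since this has probability $O(L^8/n^2)$ for each label.

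We work on this event. Consider the conditions
$$0\le Y\le0.62\cdot\mathbf 1_Q,\qquad0\le P\le0.52\,\xi\,\mathbf 1_H.\tag{13}$$
Let $t_*$ be the first time at which $X\ge1/5$, (13) fails, or $t=T_1$.

Under (13), all detector terms of training samples vanish. Indeed, if $j\in B$ and $j\notin B'$, then $B'\ne B$, and
$$\sum_{z\in H_{B'}}P_z\le0.52\,\xi\cdot0.126\,n<0.08\,\xi n.$$
Condition (13) also gives $\Phi\le1$, $\|\nabla G(Y)\|_\infty\le1$ and $0\le\rho\le\mathbf 1_Q$.

Before $t_*$, a coordinate of $u$ increases only while it is below $\bar\omega+1$, so $\|u\|_\infty=O(1)$. At a draw that is not early, the resets have reduced $u_z$ to $O(2^{-L^2/5})$. The argument of $h_\varepsilon$ or $h_0$ then lies in $[-1,1]$.

For $t<t_*$, define the *ideal increment* of $Y$ as follows:

- for amplifier $z$, it is $\frac n{\tau s^2}N_\varepsilon(Y_z+X)$ in coordinate $z$;
- for a decoder, it is $-\frac1\tau\big(\frac8\varepsilon\nabla G(Y)+\iota\rho\big)$;
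- for a reset, it is zero.

Let $\zeta_t$ be the restriction to $Q$ of the actual increment minus the conditional mean of the ideal increment. Put
$$\sigma=\frac{8q}\varepsilon=\frac{2+o(1)}\varepsilon,\qquad\Lambda=\sigma-\frac\varepsilon{s^2}=\sigma(1-4\vartheta+o(1)),\qquad Z_t=\sum_{t'<t}\Big(1-\frac\Lambda\tau\Big)^{t-1-t'}\zeta_{t'}.$$

**Lemma 3.** *If $K$ is large enough, then with probability $1-o(1)$, for all $t\le t_*$ and all $B'$,*
$$\|Z_t\|_\infty\le\iota,\qquad|\langle Z_t,v_{Q,B'}\rangle|\le\iota\sqrt{1+|B\triangle B'|}.$$

*Proof.* First consider the differences between actual and ideal increments. Draws that are not early contribute $O(L/n)$ per coordinate in total. An early amplifier draw contributes $O(1/L)$ to one coordinate. An early decoder draw contributes $O(1/\tau)$ to each coordinate. The sum of the absolute differences is therefore $o(1)$ in supremum norm and $O(L^5)$ in $\ell_1$ norm. Its contribution to each quantity in the lemma is $o(1)$.

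What remains is a weighted sum of martingale differences, which we set to zero from time $t_*$ on. For fixed $t$, the weights are deterministic and their squares sum to at most $\tau$. In the estimates below, $C$ does not depend on $K$ or $\chi_0$.

In a single coordinate, the differences are bounded by $Cn/\tau$ and have conditional variance at most $Cn/\tau^2$. For a martingale with increments at most $M$ and total conditional variance at most $W$, Freedman's (1975) inequality bounds the two-sided tail at level $x$ by $2\exp(-x^2/(2W+2Mx/3))$. Since $n/\tau=1/(KL)$, the probability of exceeding $\iota/2$ is at most $2\exp(-\iota^2KL/C)$.

Along $v_{Q,B'}$, the differences are bounded by $C\sqrt n/\tau$. Let $d=|B\triangle B'|$. By Azuma's inequality, the probability of exceeding $\frac\iota2\sqrt{1+d}$ is at most $2\exp(-\iota^2KL(1+d)/C)$.

There are at most $n$ coordinates, at most $n^d$ patterns at distance $d$, and at most $n^2$ times. A union bound concludes the proof for large $K$. ∎

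### B.5 Proof of Theorem 3(a)

We work on the events of Sections B.2 and B.4, which together have probability $1-o(1)$. The rest of the argument is deterministic.

**Step 1: Reduction to two scalars.** We prove by induction that, for $t\le t_*$, condition (13) holds and
$$Y_t=m_t\mathbf 1_Q+a_tv+E_t$$
satisfies the hypotheses of Lemma 2. All three components start at zero.

Suppose that this holds up to time $t<t_*$. Let $\lambda_t$ and $r_t$ be given by Lemma 2, and put $F_t=N_\varepsilon(X_t)/s^2$. The increment of $Y$ is supported on $Q$. Substituting the formula for $\nabla G$ into the mean ideal increment, we can extend the decomposition by
$$\begin{aligned}m_{t+1}&=m_t+\big(F_t+\sigma\lambda_t/10-\Lambda m_t\big)/\tau,\\a_{t+1}&=a_t+\big(\sigma\lambda_tr_t-\Lambda a_t\big)/\tau,\\E_{t+1}&=(1-\Lambda/\tau)E_t+\zeta_t-q\iota\rho_t/\tau.\end{aligned}\tag{14}$$

The ratios $F_t/\Lambda$ and $\sigma/\Lambda$ differ from $1/2$ and $1$ by at most an absolute multiple of $\varepsilon^2$. Consequently,
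$$0\le m_{t+1}\le0.6+\xi/1000,\qquad0\le a_{t+1}\le1.001\,\bar r.$$
The last line of (14) gives $\|E_{t+1}-Z_{t+1}\|_\infty\le\iota$, so $\|E_{t+1}\|_\infty\le2\iota$. It follows that at time $t+1$, as at all earlier times,
$$Y_z\le0.6+1.02\,\xi\ \text{ on }H,\qquad Y_z\le0.6+0.01\,\xi\ \text{ elsewhere}.$$
A step raises $P_z$ by at most $\rho_z\le(Y_z-0.6-\xi/2-P_z)_+$. Together with (10), this proves (13) at time $t+1$.

It remains to check (i) or (ii). By (14), the inequality $m\ge0.45$ persists once it holds. While it holds and $a_t\le\bar r$, Lemma 2 and $\Lambda\le\sigma(1-3\vartheta)$ give
$$a_{t+1}-a_t\ge\frac{\sigma\vartheta}\tau\max\{a_t,b\}.\tag{15}$$
When $a_t>\bar r$, we still have $a_{t+1}\ge(1-\Lambda/\tau)\bar r$.

If $\rho$ has been zero up to time $t$, then $E_{t+1}=Z_{t+1}$, and Lemma 3 gives (i). Otherwise, at the first time with $\rho\ne0$, some $Y_z$ exceeded $0.6+\xi/2$. This forces $m\ge0.45$ and $a\ge\bar r/4$ at that time. Both inequalities persist, so (ii) holds. The induction is complete.

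Thus $t_*$ is not caused by a failure of (13). Each amplifier draw that is not early raises $X$ by at least $\chi^2$, so $X$ reaches $1/5$ before time $T_1$. Hence $t_*$ is the first time at which $X\ge1/5$.

**Step 2: Amplification.** In Steps 2 and 3 we consider times before $t_*$. The choice of $\chi_0$ in Step 3 ensures that this covers all the times needed.

By (14), $m_t\ge0.45$ after $O(\tau)$ steps, and from then on $\lambda_t=1$. After $O(\tau)$ further steps, $m_t\ge0.6-\xi/500$. By (15), $a_t$ reaches $\bar r$ within $O(\tau\log(\bar r/b))=O(\tau L)$ steps, and it then stays above $(1-o(1))\bar r$. From that time on,
$$Y_z\ge0.6+0.98\,\xi\quad\text{for all }z\in H.$$

**Step 3: Recording.** Suppose also that $15X/\varepsilon\le0.01\xi$. Then $\psi_z\ge0.47\xi-P_z$ on $H$. By (9), each decoder draw that is not early raises $P_z$ by at least
$$(1-o(1))\frac\iota{\tau L}\big(0.47\xi-P_z-o(1)\big)_+ .$$
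After $\lceil4\tau L/\iota\rceil$ such draws, we have $P_z\ge0.45\xi$ for all $z\in H$.

Steps 2 and 3 therefore finish by a time $T_0=C_1\tau L$, where $C_1$ depends only on $\varepsilon$ and not on $K$ or $\chi_0$. Before $t_*$, each step raises $X$ by at most $2\chi^2/\varepsilon$. We now choose $\chi_0$ so that
$$30\,C_1\chi_0/\varepsilon^2\le0.01\,\xi.$$
Then $15X/\varepsilon\le0.01\xi$ up to time $T_0$, as supposed. In particular $T_0<t_*$. We also have $T_0\le T_1/20$.

**Step 4: Permanence.** From time $t_*$ on, $15X/\varepsilon\ge3/\varepsilon$. As long as $P=P_{t_*}$, the training detectors are inactive and (10) holds. Then all $\psi_z$ are negative, so $\rho=0$ and the next step leaves $P$ unchanged. By induction, $P_t=P_{t_*}$ for all $t\ge t_*$.

**Step 5: Test loss.** For every $T\ge T_1$, both $w_T$ and $\bar w_T$ satisfy
$$\sum_{z\in H}P_z\ge0.9\cdot0.45\,\xi\cdot0.249\,n\ge0.1\,\xi n.$$
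Let $j$ be a probe class outside $B$. The pair $(B,H)$ defines one of the constraints of $\mathcal K_j$, and it is violated by at least $0.02\xi n$. Therefore
$$\operatorname{dist}^2(o,\mathcal K_j)\ge\frac{(0.02\,\xi n)^2}n\cdot\frac L{\kappa^2}=(0.02\,\xi)^2\tau L.$$
There are at least $J/2$ such classes, and each has probability $1/(2n)$. Since $D^2=\bar\omega^2\tau L/\chi_0$, the test loss is at least $c\beta D^2$, with $c$ depending only on $\alpha$. Finally, $T_1=O(n\log^2n)$. ∎

### B.6 Proof of Theorem 3(b)

The update maps of the methods in (b) are non-expansive. For ALI-G this is Theorem 1. For SGD it is the standard property of gradient steps with learning-rate at most $2/\beta$.

Let $\mathcal W_S$ be the set of common zeros of the training losses. For every $w^\circ\in\mathcal W_S$, these methods satisfy
$$\|w_t-w^\circ\|^2-\|w_{t+1}-w^\circ\|^2\ge\frac14\max\Big\{\|s_t\|^2,\ \frac{\ell_t(w_t)}\beta\Big\}.\tag{16}$$
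For ALI-G, this follows from (1) and (2). For SGD with learning-rate $\gamma$, put $I=\langle\nabla\ell_t(w_t),w_t-w^\circ\rangle$. Convexity and co-coercivity give $I\ge\max\{\ell_t(w_t),\|\nabla\ell_t(w_t)\|^2/\beta\}$. The left side of (16) is then at least $\gamma(2-\gamma\beta)I\ge\gamma I/2$, which suffices.

In particular, all iterates satisfy $\|w-w_\star\|\le D$. The signs of the gradients also give $u\ge0$ and $X\ge0$.

Call $S$ *regular* if its labels are distinct and each type makes up at least a fifth of it. This fails with probability $O(1/n)$.

**Lemma 4.** *If $S$ is regular, then every iterate $w$ satisfies $\operatorname{dist}^2(w,\mathcal W_S)\le CnL^3f_S(w)$.*

*Proof.* Put $F=f_S(w)$. We move $w$ to $\mathcal W_S$ in four stages.

1. Set $u=0$. The reset losses give $\|u\|^2\le CF$.

2. Let $d_1\le\sqrt{2nF}$ be the largest distance from $o$ to a set $\mathcal K_{j(z)}$ with $z\in Q$. Each of these convex sets contains the centered ball of radius $d_0=0.08\,\xi\sqrt{\tau L}\ge D/C$. Hence $d_0\,o/(d_0+d_1)$ belongs to all of them. Since $\|o\|\le D$, replacing $o$ by this point costs squared distance at most $CnF$.

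3. For each $z\in Q$, raise $Y_z$ by $(\bar\omega-Y_z-X)_+$. By the quadratic lower bound on $h_\varepsilon$ and stage 1, the squares of these increments sum to at most $CnF$. This costs squared distance at most $CnF/\kappa^2=C\tau F$.

4. At the original point, the quadratic lower bound on $h_0$ and stage 1 give $(\bar\omega-X+\Phi)_+\le C\sqrt F$. Stages 2 and 3 change $\Phi$ by at most $(9D/\tau)\,C\sqrt{\tau F}\le C\sqrt{LF}$. Since $\Phi$ is non-increasing in $x$, raising $X$ by $C\sqrt{LF}$ makes all decoder losses zero. This costs squared distance $CLF/\chi^2\le CnL^3F$.

All training losses vanish at the resulting point. ∎

Condition on a regular $S$, and let $e_t=\mathbb E\operatorname{dist}^2(w_t,\mathcal W_S)$. Apply (16) with $w^\circ$ equal to the projection of $w_t$ onto $\mathcal W_S$. By Lemma 4, there is an integer $T'=O(nL^3)$ such that
$$e_t\le D^2e^{-t/T'},\qquad\sum_{t'\ge t}\mathbb E\|s_{t'}\|^2\le4D^2e^{-t/T'}.$$
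By smoothness, $\mathbb Ef_S(w_T)\le\frac\beta2D^2e^{-T/T'}$.

Take $\pi_t=e^{t/(2T')}$ in (5). We have $\sum_t\pi_t^{-1}=O(T')$, and summing over blocks of length $T'$ gives $\sum_t\pi_t\mathbb E\|s_t\|^2=O(D^2)$. Hence, uniformly in $T$,
$$\frac1n\sum_i\mathbb E\|w_T-w_T^{-i}\|^2\le\frac{CD^2L^3}n .$$
For irregular $S$, we use $\|w_T-w_T^{-i}\|\le2D$ and $f_S(w_T)\le\beta D^2/2$. Such samples contribute $O(\beta D^2/n)$ in expectation. Inequality (4) now gives Theorem 3(b). ∎
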